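\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\NE}{\mathbb{NE}}
\newcommand{\RE}{\mathbb{RE}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}\ }

\begin{document}
\title{Counterclockwise Dissipativity, Fading Memory and Nash Equilibrium Learning Without Nash Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Nash equilibrium learning in a large population whose payoffs come from a counterclockwise dissipative (CCW), possibly dynamic, mechanism. The known CCW theorem gives convergence to the Nash equilibria set for positively correlated rules that are Nash stationary. This excludes the replicator rule and every other purely imitative rule. We replace Nash stationarity with a weaker invasion property that all imitative rules have, assuming in return that every strategy is initially in use. We first extend the known theorem under a condition on the rest points that holds for Nash stationary rules, for concave potentials, and for almost every constant payoff offset. Our principal result needs no such condition. Suppose that the rule has finite order, as the replicator and Smith rules do, that the memory of the mechanism fades like $t^{-a}$ with $a>1$, and that its stationary game has a subanalytic potential. Then the population state converges to a single Nash equilibrium, with finite length and at an explicit polynomial rate. No storage function or strict dissipativity is assumed. Examples show that none of the three hypotheses can be dropped and that the threshold $a>1$ is sharp.
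\end{abstract}

\section{Introduction}

In a population game, many anonymous agents revise their strategies according to a learning rule, while a payoff mechanism determines what each strategy earns~\cite{Sandholm}. The population state lists the shares of the strategies. When the mechanism has memory, its response to a constant state defines a stationary game. Evolutionary Nash equilibrium learning means that the state approaches the Nash equilibria of that game. A designer who can guarantee this property can predict the long-run outcome from a static problem, with little knowledge of the rule.

\subsection{Background On Passivity Approaches}

Convergence in potential games is classical~\cite{Potential}. Dynamic mechanisms were brought in through $\delta$-passivity~\cite{Fox}, which the replicator rule lacks~\cite{Park}. Martins, Cert\'orio and Hankins~\cite{MCH} turned instead to Angeli's counterclockwise (CCW) dissipativity~\cite{Angeli}. Their main result \cite[Theorem~2]{MCH} states that, under any CCW mechanism, the state approaches the Nash equilibria set if the rule is positively correlated and Nash stationary. Later work treats first-order payoff modifications together with best responses~\cite{Hankins}, and constructs Lyapunov functions from CCW storage functions~\cite{Jeng}.

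\textbf{The remaining gap:} All three papers assume Nash stationarity. Imitation violates it, because an unused strategy is never copied. Imitative rules are therefore covered only after being mixed with a rule of another kind, which is limitation L2 of~\cite{MCH}. Moreover, these results locate the limit only up to a set and give no rate.

\subsection{Main Objective}

We seek conditions under which a CCW mechanism yields Nash equilibrium learning without Nash stationarity, and under which the state settles at one equilibrium. The two questions are linked. An imitating population may drift forever along a continuum of rest points, so that each unused strategy is profitable at times but never long enough to spread.

\subsection{Contributions And Limitations Of Our Approach}

Our results concern positively correlated rules with an invasion property, defined in \S\ref{sec:rules}. These include all rules covered by \cite[Theorem~2]{MCH} and all imitative rules.
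\begin{itemize}
\item[\bf C1] Theorem~\ref{thm:work} shows that a CCW mechanism with memory exponent $a>1$ has a potential stationary game. It also turns CCW, which bounds the total work by a constant, into a bound on the work over every time interval.
\item[\bf C2] Theorem~\ref{thm:main}(a) contains \cite[Theorem~2]{MCH}. It extends that result to every imitative rule when the potential is concave and, for an arbitrary CCW mechanism, after almost every constant payoff offset.
\item[\bf C3] Theorem~\ref{thm:main}(b) is the principal result. For rules of finite order, memory exponent $a>1$ and subanalytic potentials, it gives convergence to a single Nash equilibrium, with a rate. The equilibria need not be isolated and the potential need not be concave.
\item[\bf C4] Theorem~\ref{thm:sharp} shows that, if any one of these three hypotheses is dropped, the state can stay away from all Nash equilibria. In particular, $a=1$ does not suffice.
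\end{itemize}
The results have the following limitations.
\begin{itemize}
\item[\bf L1] Unless the rule is Nash stationary, every strategy must be in use initially. Pure imitation makes such a restriction unavoidable.
\item[\bf L2] Rules must be locally Lipschitz, which excludes the exact best response. For a Nash stationary rule without a finite order, we add nothing to~\cite{MCH} beyond Corollary~\ref{cor:generic}(ii).
\end{itemize}

\subsection{Outline of the Paper}

The model is given in \S\ref{sec:frame} and the classes of rules in \S\ref{sec:rules}. In \S\ref{sec:main} we prove the main results and compare them with earlier work. The counterexamples are in \S\ref{sec:sharp}, and \S\ref{sec:concl} concludes.

\smallskip\noindent\textbf{Notation:} A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the vector of ones and $[u]_+:=\max\{u,0\}$. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ independent of the running variables, and $A\asymp B$ if $A\lesssim B\lesssim A$.

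\section{Framework and Problem Formulation}\label{sec:frame}

We use the model of~\cite{MCH}. There are $n$ strategies, the population state $x$ lies in $\X:=\{x\in[0,1]^n\mid \mathbf 1'x=1\}$, and $p\in\R^n$ is the payoff vector. The excess payoffs and the standard deviation of the payoffs are
\[
\hat p_i:=p_i-x'p,\qquad \sigma(x,p):=\Big(\sum_i x_i\hat p_i^2\Big)^{1/2}.
\]

\subsection{Learning Rules And Evolutionary Dynamics}

A \emph{rule} is a locally Lipschitz map $\T:\X\times\R^n\to\R_{\ge0}^{n\times n}$, where $\T_{ij}$ is the rate of switching from $i$ to $j$. It defines the evolutionary dynamics model
\begin{equation}\tag{EDM}
\dot x=\V(x,p),\qquad \V_i:=\sum_{j}\big(x_j\T_{ji}-x_i\T_{ij}\big).
\end{equation}

\subsection{Payoff Mechanism And Solutions}

A \emph{payoff mechanism} $\mathfrak F$ assigns a Lipschitz output $\mathbf p:[0,\infty)\to\R^n$ to each Lipschitz input $\mathbf x:[0,\infty)\to\X$. As in~\cite{MCH}, the following is assumed throughout.

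\begin{assumption}\label{ass}
The outputs of $\mathfrak F$ are uniformly bounded. There is a Lipschitz map $\F:\X\to\R^n$, the \emph{stationary game}, such that $\dot x(t)\to0$ implies $p(t)-\F(x(t))\to0$.
\end{assumption}

A \emph{solution} is an input-output pair of $\mathfrak F$ that satisfies (EDM). Our results hold for every solution, so uniqueness is not needed. With $\hat\F_i(x):=\F_i(x)-x'\F(x)$, the sets of Nash equilibria and of restricted equilibria are
\begin{align*}
\NE(\F)&:=\{x\in\X\mid \hat\F_i(x)\le0\text{ for all }i\},\\
\RE(\F)&:=\{x\in\X\mid x_i\hat\F_i(x)=0\text{ for all }i\}.
\end{align*}
A function $f:\X\to\R$ is a \emph{potential} of $\F$ if
\[
f(x(T))-f(x(0))=\int_0^T\F(x(t))'\dot x(t)\,dt
\]
for every input and every $T>0$.

\section{Positive Correlation, Invasion And Order}\label{sec:rules}

Let $\wp(x,p):=p'\V(x,p)$. Positive correlation and Nash stationarity require, respectively, that for all $(x,p)$
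\begin{gather}
\V(x,p)\ne0\ \Longrightarrow\ \wp(x,p)>0,\tag{PC}\\
\V(x,p)=0\iff \hat p_i\le0\text{ for all }i.\tag{NS}
\end{gather}
A rule is \emph{imitative} if $\T_{ij}=x_j\psi_{ij}(x,p)$, where $\psi\ge0$ is locally Lipschitz and, for all $i,j,l$,
\[
p_j\ge p_i\iff \psi_{lj}-\psi_{jl}\ge\psi_{li}-\psi_{il}.
\]

\subsection{A Weaker Substitute For Nash Stationarity}

\begin{definition}{\bf [Invasion]}
A rule satisfies (IV) if, whenever $\V(\bar x,\bar p)=0$ and $\bar p_i>\bar x'\bar p$, there is $c>0$ such that $\V_i(x,p)\ge cx_i$ for all $(x,p)$ near $(\bar x,\bar p)$.
\end{definition}

\begin{proposition}\label{prop:iv}
(NS) implies (IV). Every imitative rule satisfies (PC) and (IV). Under (IV), $\V(x,p)=0$ implies $x_i\hat p_i=0$ for all $i$.
\end{proposition}

\pf{Proposition~\ref{prop:iv}} Under (NS), the premise of (IV) never holds. For an imitative rule, $\V_i=x_iG_i$ with $G_i:=\sum_lx_l(\psi_{li}-\psi_{il})$. The $G_i$ are ordered exactly as the $p_i$, and $x'G=0$. Hence
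\[
\wp=\tfrac12\sum_{i,j}x_ix_j(G_i-G_j)(p_i-p_j)\ge0.
\]
Equality holds only if $p$ is constant on the support of $x$. In that case $G$ vanishes on the support, so $\V=0$, and $\hat p_i>0$ gives $G_i>0$. This proves (PC), and (IV) follows from the continuity of $G$.

Finally, under (IV), $\V(x,p)=0$ and $\hat p_i>0$ force $x_i=0$. Since $\sum_ix_i\hat p_i=0$, every term of this sum vanishes. $\square$

\subsection{The Convex Cone Of Rules Of Finite Order}

\begin{definition}{\bf [Order]}
A rule has \emph{order} $k\in[1,\infty)$ if, on each bounded subset of $\X\times\R^n$,
\begin{equation}\label{eq:order}
\|\V(x,p)\|^{1+1/k}+\sigma(x,p)^{k+1}\lesssim\wp(x,p).
\end{equation}
\end{definition}

This is a quantitative form of (PC). It holds when net flows respond to payoff differences like a $k$-th power.

\begin{proposition}\label{prop:order}
Let $I_{ij}:=x_i\T_{ij}-x_j\T_{ji}$ and $\Delta_{ij}:=p_j-p_i$. A rule has order $k$ if, on bounded sets,
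\begin{equation}\label{eq:sandwich}
x_ix_j\Delta_{ij}^k\lesssim I_{ij}\lesssim\Delta_{ij}^k\quad\text{whenever }\Delta_{ij}\ge0.
\end{equation}
Order $k$ is preserved by adding any rule with $\|\V\|^{1+1/k}\lesssim\wp$ on bounded sets. In particular, the rules of finite order form a convex cone.
\end{proposition}

\pf{Proposition~\ref{prop:order}} We have $\V_j=\sum_iI_{ij}$ and $\wp=\sum_{\Delta_{ij}>0}I_{ij}\Delta_{ij}$. The upper bound in (\ref{eq:sandwich}) gives $I_{ij}^{1+1/k}\lesssim I_{ij}\Delta_{ij}$ when $\Delta_{ij}\ge0$, which controls $\V$. Since $\sigma^2=\frac12\sum_{i,j}x_ix_j\Delta_{ij}^2$, Jensen's inequality and the lower bound give
\[
\sigma^{k+1}\le\sum_{i,j}x_ix_j|\Delta_{ij}|^{k+1}\lesssim\wp.
\]
The second claim holds because $\V$ and $\wp$ are linear in the rule. It applies to an added rule of order $l\ge k$, because $\|\V\|^{1+1/k}\lesssim\|\V\|^{1+1/l}$ on bounded sets. $\square$

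\begin{example}\label{ex:rules}
The rules $x_j[p_j-p_i]_+^k$ and $[p_j-p_i]_+^k$ have order $k$. For $k=1$ they are the replicator and Smith rules. An excess payoff rule $\T_{ij}=\varphi_j(\hat p)$ with $0\le\varphi_j\lesssim[\hat p_j]_+$, such as the Brown--von Neumann--Nash rule, satisfies $\|\V\|^2\lesssim\hat p'\varphi=\wp$. It can therefore be added to any rule of order one. Thus all four hybrid rules in \cite[Example~5]{MCH} have order one.
\end{example}

\section{Counterclockwise Dissipativity And Main Results}\label{sec:main}

We call $\int p'\dot x\,dt$ the \emph{work}. In~\cite{MCH}, a mechanism is CCW if $\int_0^T\dot p'x\,dt$ is bounded below over all inputs and all $T$. Outputs are bounded, so integration by parts gives an equivalent definition.

\begin{definition}{\bf [CCW]}
A mechanism is CCW if $\int_0^Tp'\dot x\,dt$ is bounded above over all inputs and all $T>0$.
\end{definition}

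\subsection{Fading Memory And Potential Games}

The next definition is a quantitative version of fading memory~\cite{Boyd}. It says that the payoff is determined, up to a decaying error, by the current state and the recent velocities. Velocities at negative times are taken to be zero.

\begin{definition}{\bf [Memory exponent]}
A mechanism has \emph{memory exponent} $a>0$ if there is a function $\kappa(t)=K(1+t)^{-a}$ with the following property. For all inputs $\mathbf x,\mathbf y$, with outputs $\mathbf p,\mathbf r$, and all $t,s\ge0$ with $x(t)=y(s)$,
\begin{multline}\label{eq:memory}
\|p(t)-r(s)\|\le\kappa(t)+\kappa(s)\\
+\int_0^\infty\kappa(u)\|\dot x(t-u)-\dot y(s-u)\|\,du.
\end{multline}
\end{definition}

\begin{example}\label{ex:conv}
The mechanism
\[
p(t)=\F(x(t))+\int_0^tH(t-u)\dot x(u)\,du+d(t)
\]
has exponent $a$ if $\|H(t)\|+\|d(t)\|\lesssim(1+t)^{-a}$, where $d$ may depend on $x(0)$. Integration by parts puts the sum of a game and a stable rational linear system in this form, with exponential decay. This includes \cite[Example~6]{MCH}.
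\end{example}

\begin{example}\label{ex:pdm}
Let $\dot q=\mathcal G(q,x)$ and $p=\mathcal H(q,x)$, with $q(0)$ fixed and $\mathcal G,\mathcal H$ Lipschitz. Suppose that, for some $\mu>0$,
\[
(q-\tilde q)'\big(\mathcal G(q,x)-\mathcal G(\tilde q,x)\big)\le-\mu\|q-\tilde q\|^2.
\]
The internal states are then bounded. With $\ell=\min\{t,s\}$, the left side of (\ref{eq:memory}) is at most a constant times
\[
e^{-\mu\ell}+\int_0^\ell e^{-\mu u}\|x(t-u)-y(s-u)\|\,du.
\]
Writing the difference of the inputs as an integral of velocities shows that the mechanism has every exponent. This includes the anticipatory mechanisms of~\cite{Jeng} with a constant smoothing rate.
\end{example}

For an input $\mathbf x$ and $0\le t\le s$, define
\[
m_t(s):=\kappa(s)+\int_0^t\kappa(s-u)\|\dot x(u)\|\,du,\quad m(t):=m_t(t).
\]
Thus $m_t(s)$ bounds the influence at time $s$ of what happened before time $t$. Taking $\mathbf y\equiv x(t)$ and $s\to\infty$ in (\ref{eq:memory}) gives
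\begin{equation}\label{eq:error}
\|p(t)-\F(x(t))\|\le m(t).
\end{equation}

\begin{theorem}\label{thm:work}
If $\mathfrak F$ is CCW and has memory exponent $a>1$, then $\F$ has a potential $f$. Moreover, for every input and all $0\le t<T$,
\begin{multline}\label{eq:work}
\int_t^Tp'\dot x\,ds\le f(x(T))-f(x(t))\\
+\int_t^Tm_t(s)\|\dot x(s)\|\,ds.
\end{multline}
\end{theorem}

The last term involves $m_t(s)$ and not $m(s)$: the motion after time $t$ contributes nothing to the memory factor. The proof repeats a piece of the input many times, with slow returns in between. Quasi-static arguments of this kind come from the thermodynamics of materials with memory~\cite{Coleman}, and repetition of a loop is used for games in \cite[Theorem~1]{MCH}.

\pf{Theorem~\ref{thm:work}} Put $\bar\kappa(t):=\int_t^\infty\kappa$ and $K_1:=\bar\kappa(0)$.

Suppose that $\F$ has no potential. Then some $1$-periodic curve $\gamma$ in $\X$, with Lipschitz constant $\Lambda$, has $\mu:=\int_0^1\F(\gamma)'\dot\gamma>0$. By (\ref{eq:error}), the work of the input $\gamma(\epsilon t)$ over $N$ periods is at least
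\[
N\mu-N\epsilon\Lambda^2K_1-\epsilon\Lambda K_1.
\]
For small $\epsilon$ this is unbounded in $N$, contradicting CCW. Hence a potential $f$ exists.

Now fix $\mathbf x$, $t$ and $T$. Let $E$ be the left side of (\ref{eq:work}) minus the right side, and let $\Lambda\ge1$ be a Lipschitz constant of $\mathbf x$. For $L\ge2$, let $\mathbf y$ be the input of period $P:=T-t+L$ that first replays $\mathbf x$ on $[t,T]$ and then returns from $x(T)$ to $x(t)$ along a segment in time $L$. Its speed is at most $2/L$ during returns and at most $\Lambda$ always. Let $\mathbf r$ be its output, and consider the period that starts at time $jP$, with $j\ge1$.

\emph{Replay.} For $s\in[t,T]$ put $\tilde s:=jP+s-t$, so that $y(\tilde s)=x(s)$. The velocities $\dot x(s-u)$ and $\dot y(\tilde s-u)$ agree for $u<s-t$. For the next $L$ units of lag, $\mathbf y$ is in a return. Thus (\ref{eq:memory}) gives
\[
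\|r(\tilde s)-p(s)\|\le m_t(s)+\kappa(jP)+\frac{2K_1}{L}+\Lambda\bar\kappa(L).
\]
So the work of $\mathbf y$ during the replay is at least $\int_t^T(p'\dot x-m_t\|\dot x\|)\,ds$ minus
\[
\Lambda(T-t)\big(\kappa(jP)+2K_1/L+\Lambda\bar\kappa(L)\big).
\]

\emph{Return.} At time $u$ after the return begins, (\ref{eq:error}) gives
\[
\|r-\F(y)\|\le\kappa(jP)+2K_1/L+\Lambda\bar\kappa(u).
\]
So the work during the return is at least $f(x(t))-f(x(T))$ minus
\[
2\kappa(jP)+\frac{4K_1}{L}+\frac{2\Lambda}{L}\int_0^L\bar\kappa(u)\,du.
\]

The work over the period is therefore at least $E$ minus two errors. One is a constant multiple of $\kappa(jP)$. The other is independent of $j$ and tends to zero as $L\to\infty$. If $E>0$, we can fix $L$ so that every sufficiently late period yields work at least $E/2$. This contradicts CCW. $\square$

\subsection{Evolutionary Nash Equilibrium Learning Theorem}

We call $f$ \emph{subanalytic} if its graph is subanalytic. Semialgebraic potentials qualify. So does the potential of a game that is real analytic near $\X$, as one sees by integrating along segments from a fixed point.

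\begin{theorem}\label{thm:main}
Let $\T$ satisfy (PC) and (IV), let $\mathfrak F$ be CCW, and let $(\mathbf x,\mathbf p)$ be a solution. Suppose that $x(0)$ has positive entries or that $\T$ satisfies (NS). Then $\dot x(t)\to0$, and the following hold.

\smallskip\noindent\textbf{(a)} Suppose that each connected component of
\[
\mathbb Z_{\T}:=\{x\in\X\mid\V(x,\F(x))=0\}
\]
either lies in $\NE(\F)$ or admits a strategy $i$ with $\hat\F_i>0$ throughout the component. Then $\dist(x(t),\NE(\F))\to0$.

\smallskip\noindent\textbf{(b)} Suppose instead that
\begin{itemize}
\item[\bf H1] $\T$ has finite order $k$;
\item[\bf H2] $\mathfrak F$ has memory exponent $a>1$;
\item[\bf H3] the potential $f$ given by Theorem~\ref{thm:work} is subanalytic.
\end{itemize}
Then $\int_0^\infty\|\dot x\|\,dt<\infty$ and $x(t)$ converges to a single point $x^*\in\NE(\F)$. There is $\theta\in[\frac12,1)$ such that
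\begin{equation}\label{eq:loj}
|f(z)-f(x^*)|^\theta\lesssim\sigma(z,\F(z))
\end{equation}
for $z\in\X$ near $x^*$. For any such $\theta$, we have $\|x(t)-x^*\|=O(t^{-\gamma})$ for every
\begin{equation}\label{eq:rate}
\gamma<\min\Big\{ka-1,\ \frac{1-\theta}{(k+1)\theta-1}\Big\},
\end{equation}
where a zero denominator makes the fraction infinite.
\end{theorem}

We note three facts.
\begin{itemize}
\item[\bf (i)] Under (NS) we have $\mathbb Z_{\T}=\NE(\F)$, so part (a) contains \cite[Theorem~2]{MCH}.
\item[\bf (ii)] Part (b) applies to the replicator rule alone, to Smith's rule and to the hybrid rules of Example~\ref{ex:rules}. For the latter two it sharpens the conclusion of~\cite{MCH}, under H2 and H3, from every initial state.
\item[\bf (iii)] The designer does not need to know the rule, or its order, to conclude convergence.
\end{itemize}

Part (a) combines the argument of~\cite{MCH} with the familiar observation that a rare profitable strategy grows under imitation~\cite{Sandholm}. Part (b) also uses the \L ojasiewicz inequality in the following form \cite[Theorem~3.1]{BDL}: if $g$ is $C^1$ and subanalytic near $\zeta_0$, then $|g(\zeta)-g(\zeta_0)|^\theta\lesssim\|\nabla g(\zeta)\|$ near $\zeta_0$ for some $\theta<1$. We apply it in Akin's square-root coordinates~\cite{Akin}.

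\pf{Theorem~\ref{thm:main}} \emph{Step 1: the limit set and part (a).} By (PC) and CCW, $\wp(x(t),p(t))$ is nonnegative and integrable. It is Lipschitz in $t$, so it tends to zero by Barb\u alat's lemma. Compactness and (PC) give $\dot x\to0$, and then $p-\F(x)\to0$ by Assumption~\ref{ass}. Hence the set $\Omega$ of limit points of $\mathbf x$, which is nonempty, compact and connected, lies in $\mathbb Z_{\T}$. We claim that
\begin{equation}\label{eq:claim}
\text{no strategy $i$ has $\hat\F_i>0$ throughout $\Omega$.}
\end{equation}
Under (NS) this is immediate. Otherwise $x_i(t)>0$ for all $t$, since $x_i(0)>0$ and $\dot x_i\ge-Cx_i$ for some $C$. If $\hat\F_i>0$ on $\Omega$, cover $\{(z,\F(z))\mid z\in\Omega\}$ by finitely many of the neighborhoods in (IV). This gives $c>0$ with $\dot x_i\ge cx_i$ for all large $t$, which contradicts $x_i\le1$. Thus (\ref{eq:claim}) holds. Since $\Omega$ lies in one component of $\mathbb Z_{\T}$, part (a) follows.

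\emph{Step 2: the remaining dissipation.} Assume H1--H3. Along the solution, put
\[
v:=\|\dot x\|,\quad w:=\wp^{1/(k+1)},\quad D(t):=\int_t^\infty w^{k+1}ds.
\]
The function $w$ is bounded, and (\ref{eq:order}) gives
\begin{equation}\label{eq:vw}
v\lesssim w^k\lesssim w,\qquad v^2\lesssim w^{k+1},\qquad\sigma(x,p)\lesssim w.
\end{equation}
Thus $v\in L^2$. As $\kappa\in L^1\cap L^2$, Young's inequality gives $m\in L^2$. By (\ref{eq:error}), $|\frac{d}{dt}f(x)-\wp|\le mv$, so $f(x(t))$ has a limit $f^*$. Letting $T\to\infty$ in (\ref{eq:work}), we obtain
\begin{equation}\label{eq:tail}
D(t)\le f^*-f(x(t))+J(t),\quad J(t):=\int_t^\infty m_tv\,ds.
\end{equation}

\emph{Step 3: a gradient inequality up to the boundary.} For $\zeta\in\R^n\setminus\{0\}$, let $\pi_i(\zeta):=\zeta_i^2/\|\zeta\|^2$ and $g:=f\circ\pi$. This function is subanalytic, and by the definition of a potential it is $C^1$ with gradient $(D\pi)'\F(\pi)$. If $\|\zeta\|=1$ and $z=\pi(\zeta)$, then $\partial g/\partial\zeta_i=2\zeta_i\hat\F_i(z)$. Hence
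\[
\|\nabla g(\zeta)\|=2\sigma(z,\F(z)).
\]
Apply the \L ojasiewicz inequality on a finite cover of the compact set $\{\|\zeta\|=1,\ g=f^*\}$. We obtain $\theta\in[\frac12,1)$ such that $|f(z)-f^*|^\theta\lesssim\sigma(z,\F(z))$ whenever $f(z)$ is close enough to $f^*$.

The map $\sigma(x,\cdot)$ is a seminorm bounded by $\|\cdot\|$. So (\ref{eq:error}) and (\ref{eq:vw}) give $\sigma(x,\F(x))\lesssim w+m$. With $\nu:=1/\theta\in(1,2]$, it follows from (\ref{eq:tail}) that, for large $t$,
\begin{equation}\label{eq:key}
D(t)\lesssim\big(w(t)+m(t)\big)^\nu+J(t).
\end{equation}

\emph{Step 4: improving a decay estimate.} For $\beta\ge1/(k+1)$ write $\eta(\beta):=(k+1)\beta-1$. Call $\beta$ \emph{admissible} if $D(T)\lesssim T^{-\eta(\beta)}$ for $T\ge1$. The admissible values form an interval that contains $1/(k+1)$.

Fix an admissible $\beta$ with $k\beta\ne1$. Put $\eta:=\eta(\beta)$ and $\lambda:=[1-k\beta]_+$. By (\ref{eq:vw}) and H\"older's inequality,
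\begin{equation}\label{eq:dyadic}
\int_T^{2T}v\lesssim T^{\frac1{k+1}}D(T)^{\frac k{k+1}}\lesssim T^{1-k\beta}.
\end{equation}
Summing over dyadic intervals gives
\[
1+\int_0^Tv\lesssim T^\lambda,\qquad\int_T^\infty s^{-a}v(s)\,ds\lesssim T^{1-k\beta-a}.
\]
Let $T$ be large, and let $\bar v$ equal $v$ on $(T/2,\infty)$ and zero elsewhere. By (\ref{eq:vw}),
\[
\|\bar v\|_{L^{k+1}}^{k+1}+\|\bar v\|_{L^2}^2\lesssim D(T/2)\lesssim T^{-\eta}.
\]
For $s\ge t\ge T$, splitting the past at $T/2$ gives
\begin{equation}\label{eq:split}
m_t(s)\lesssim T^\lambda s^{-a}+\int_0^t\kappa(s-u)\bar v(u)\,du.
\end{equation}

We now average the two terms of (\ref{eq:key}) over $t\in[T,2T]$. For the first, Young's inequality gives $\|\kappa*\bar v\|_{L^{k+1}}^{k+1}\lesssim T^{-\eta}$. Since $\nu\le k+1$, Jensen's inequality and (\ref{eq:split}) yield
\[
\frac1T\int_T^{2T}(w+m)^\nu dt\lesssim T^{-\nu\beta}+T^{-\nu(a-\lambda)}.
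\]
For the second, (\ref{eq:split}) gives
\begin{multline*}
J(t)\lesssim T^{\lambda+1-k\beta-a}\\
+\int_t^\infty\!\!\int_0^t\kappa(s-u)\bar v(u)\bar v(s)\,du\,ds.
\end{multline*}
Let $\delta:=\min\{1,(a-1)/2\}$. For fixed $u<s$, the fraction of times $t\in[T,2T]$ with $u\le t\le s$ is at most
\[
\min\{1,(s-u)/T\}\le\big((s-u)/T\big)^\delta.
\]
By Fubini's theorem and Young's inequality, the average of the double integral is at most
\[
T^{-\delta}\|\bar v\|_{L^2}^2\int_0^\infty u^\delta\kappa(u)\,du\lesssim T^{-\eta-\delta}.
\]
Because $D$ is nonincreasing, we conclude that $D(2T)\lesssim T^{-\Phi(\beta)}$, where
\[
\Phi(\beta):=\min\{\nu\beta,\ \nu(a-\lambda),\ a-\lambda+k\beta-1,\ \eta+\delta\}.
\]
This formula defines a continuous function of $\beta$.

\emph{Step 5: conclusion.} Let $\beta^*:=\min\{a,1/(k+1-\nu)\}$. Since $a>1$ and $\nu>1$, we have $k\beta^*>1$.

Suppose that $\beta<\beta^*$. Then $\nu\beta>\eta(\beta)$. Also $a-\lambda>\beta$: if $\lambda=0$ this follows from $\beta<a$, and otherwise $a-\lambda=a-1+k\beta>\beta$. Hence all four entries of the minimum exceed $\eta(\beta)$, that is, $\Phi(\beta)>\eta(\beta)$.

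Let $\bar\beta$ be the supremum of the admissible values. If $\bar\beta<\beta^*$, continuity gives an admissible $\beta$ with $k\beta\ne1$ and $\Phi(\beta)>\eta(\bar\beta)$. Step 4 then produces an admissible value above $\bar\beta$, which is impossible. So every $\beta\in(1/k,\beta^*)$ is admissible, and summing (\ref{eq:dyadic}) gives
\[
\int_T^\infty\|\dot x\|\,dt\lesssim T^{1-k\beta}.
\]
Thus $\mathbf x$ has finite length and converges to some $x^*$. By (\ref{eq:claim}), $x^*\in\NE(\F)$. Since $f^*=f(x^*)$, Step 3 gives (\ref{eq:loj}). Any $\theta$ satisfying (\ref{eq:loj}) yields (\ref{eq:key}) for large $t$, so Steps 4 and 5 apply to it. Finally, $k\beta^*-1$ equals the right side of (\ref{eq:rate}). $\square$

\begin{remark}
The right side of (\ref{eq:rate}) cannot be increased for any $k$, $a$ and rational $\theta$. Take $n=2$ and the rule $x_j[p_j-p_i]_+^k$.

If $p(t)=((1+t)^{-a},0)$, then (\ref{eq:loj}) holds for every $\theta$, and $\frac d{dt}\log(x_1/x_2)=(1+t)^{-ka}$. The error is of exact order $t^{1-ka}$.

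The game with potential $-|x_1-\frac12|^{1/(1-\theta)}$ has every memory exponent and satisfies (\ref{eq:loj}). Its error $e=|x_1-\frac12|$ obeys $-\dot e\asymp e^{k\theta/(1-\theta)}$, which gives the second entry of (\ref{eq:rate}) when that entry is finite.
\end{remark}

Part (b) and Examples~\ref{ex:rules}--\ref{ex:pdm} give the conclusion for the replicator rule that we set out to obtain.

\begin{corollary}
Let $\mathfrak F$ be CCW with a real analytic stationary game, and let it be as in Example~\ref{ex:conv} with $a>1$ or as in Example~\ref{ex:pdm}. Under the replicator rule, every solution starting from a state with positive entries converges to a single Nash equilibrium at a polynomial rate.
\end{corollary}

The next corollary needs none of H1--H3. It applies in particular to all imitative rules.

\begin{corollary}\label{cor:generic}
Let $\mathfrak F$ be CCW. Consider rules satisfying (PC) and (IV), with initial states as in Theorem~\ref{thm:main}.
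\begin{itemize}
\item[(i)] If $\F$ has a concave potential, then every solution satisfies $\dist(x(t),\NE(\F))\to0$.
\item[(ii)] Almost every $b\in\R^n$ has the following property. Under the mechanism $\mathfrak F+b$, and for all such rules, every solution converges to a single point of $\NE(\F+b)$.
\end{itemize}
\end{corollary}

\pf{Corollary~\ref{cor:generic}} Proposition~\ref{prop:iv} gives $\mathbb Z_{\T}\subseteq\RE(\F)$.

For (i) we follow~\cite{Mangasarian}. Let $x,y\in\RE(\F)$ have the same support. Then $\F(x)'(y-x)=0=\F(y)'(x-y)$, so concavity gives $f(x)=f(y)$. Hence, for all $z\in\X$,
\[
f(z)\le f(x)+\F(x)'(z-x)=f(y)+\F(x)'(z-y).
\]
Differentiating at $y$ toward the $i$-th vertex gives $\hat\F_i(y)\le\hat\F_i(x)$, and equality follows by symmetry. So $\hat\F$ takes finitely many values on $\RE(\F)$, and it is constant on each component of $\mathbb Z_{\T}$. Theorem~\ref{thm:main}(a) applies.

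For (ii), note that $\mathfrak F+b$ is CCW. Fix a set $S$ of at least two strategies and some $i\in S$. The map $x\mapsto(\F_j(x)-\F_i(x))_{j\in S\setminus\{i\}}$ is Lipschitz from the face spanned by $S$ to $\R^{|S|-1}$, a space of the same dimension. By the area formula~\cite{Evans}, the cardinality of its fibers is integrable, so almost every fiber is finite. The points of $\RE(\F+b)$ with support $S$ lie in the fiber over $(b_i-b_j)_j$. Hence $\RE(\F+b)$ is finite for almost every $b$. The connected set $\Omega$ is then a single point, which is Nash by (\ref{eq:claim}). $\square$

\subsection{Comparing With Other Approaches}

Theorem~\ref{thm:main} removes the Nash stationarity assumed in \cite{MCH,Hankins,Jeng}. It does not supersede the latter two papers. The work~\cite{Hankins} admits some mechanisms that are not CCW, and~\cite{Jeng} proves Lyapunov stability, which we do not address. Passivity results for the replicator rule and its higher-order variants \cite{Mabrok,Abdelraouf} use strictly passive, strictly negative imaginary or contractive payoffs, none of which is required here.

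Without memory, convergence of the replicator dynamics to a point is due to Losert and Akin~\cite{Losert} for symmetric matrix games. Its extension to analytic potentials follows from the square-root coordinates and the \L ojasiewicz inequality, and we do not claim that case as new. Bena\"\i m~\cite{Benaim} applies the same inequality to interior limit points of other population dynamics.

\L ojasiewicz arguments are also known for gradient systems with decaying forcing~\cite{Huang} and with linear memory terms \cite{Chill,Vergara}. The latter build a Lyapunov function from the structure of a given kernel. Here the mechanism may be nonlinear and is known only through input-output inequalities. Theorem~\ref{thm:work} and the averaging in Step 4 take the place of the Lyapunov function.

\section{Examples Showing That The Hypotheses Are Needed}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
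In each of the following cases there are a CCW mechanism, an imitative rule and a solution whose initial state has positive entries, such that
\[
\liminf_{t\to\infty}\dist(x(t),\NE(\F))>0.
\]
\begin{itemize}
\item[(i)] The rule is the replicator rule, $\F$ is linear with a quadratic potential, and the memory exponent is $1$.
\item[(ii)] The rule is the replicator rule, and the mechanism is a memoryless game with a $C^\infty$ potential.
\item[(iii)] The potential is a polynomial and the mechanism has every memory exponent.
\end{itemize}
\end{theorem}

Cases (i), (ii) and (iii) show that H2, H3 and H1, respectively, cannot be dropped while the other two are kept. Case (ii) is in the spirit of the classical spiraling gradient flow~\cite{Palis}. It also shows that the convergence of imitation dynamics stated for all potential games in \cite[Theorem~6]{Zino} needs a further hypothesis, such as those of Theorem~\ref{thm:main}.

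\subsection{A Common Construction}

Let $\tau:=\log(t+t_0)$ with $t_0$ large, and write $\partial:=d/d\tau$, so that $d/dt=e^{-\tau}\partial$. For a small $\epsilon>0$ and $j=1,2,3$, put
\begin{gather*}
y_j:=\tfrac13\big(1+\epsilon\cos(8\tau-2\pi j/3)\big),\\
B:=\tfrac3\epsilon I-\big(\tfrac1\epsilon+\tfrac14\big)\mathbf 1\mathbf 1'\in\R^{3\times3}.
\end{gather*}
Then $\mathbf 1'y=1$ and $(By)_j=\cos(8\tau-2\pi j/3)-\frac14$. In particular, $\max_j(By)_j\ge\frac14$ at all times.

Let $A$ be the symmetric $n\times n$ matrix with $A_{3+j,l}=A_{l,3+j}=B_{jl}$ for $j,l\le3$ and all other entries zero. We call strategies $4,5,6$ the \emph{invaders}. At the state $(y,0)$ of the game $Ax$, strategies $1,2,3$ earn zero and some invader earns at least $\frac14$. Yet each invader loses on average.

\begin{lemma}\label{lem}
Let $z(t)\in\X$ be a $C^1$ curve with zero invader entries, all other entries positive, and $z-(y,0)\to0$. Let $g(t)\in\R^n$ be continuous, with $g_i=\dot z_i/z_i$ for non-invaders and $g_{3+j}=(By)_j+o(1)$ for $j=1,2,3$. Set
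\[
\xi_i(t):=\xi_0\exp\int_0^tg_i
\]
for invaders and $\xi_i:=0$ otherwise. For small $\xi_0>0$, we have $\mathbf 1'\xi\le\frac14$ and $\xi=O(e^{-t/8})$. The curve $x:=(z+\xi)/(1+\mathbf 1'\xi)$ has positive entries and satisfies
\begin{equation}\label{eq:growth}
\dot x_i=x_i(g_i-x'g).
\end{equation}
If a game $\F$ equals $Ax$ at the states $(y,0)$, then $\liminf_{t\to\infty}\dist(x(t),\NE(\F))>0$.
\end{lemma}

\pf{Lemma~\ref{lem}} A primitive of $e^\tau\cos(8\tau+\phi)$ is bounded in absolute value by $e^\tau/\sqrt{65}$. Hence
\[
\int_0^tg_{3+j}\le-\frac t4+\frac t{\sqrt{65}}+o(t)\le-\frac t8
\]
for large $t$, which gives the bounds on $\xi$. The difference $\dot x_i/x_i-g_i$ does not depend on $i$, and $\mathbf 1'\dot x=0$, so (\ref{eq:growth}) holds. All limit points of $x$ have the form $(y,0)$, and none of these is a Nash equilibrium. $\square$

\medskip
We also use mechanisms that map an input $\mathbf u$ to
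\begin{equation}\label{eq:offset}
p(t)=\F(u(t))+d(t),
\end{equation}
where $\F$ is a potential game and $d$ is a fixed Lipschitz function with $d\to0$ and $\dot d\in L^1$. They satisfy Assumption~\ref{ass}. They are CCW, because integration by parts bounds $\int_0^Td'\dot u\,dt$. They have memory exponent $a$ if $\|d(t)\|\lesssim(1+t)^{-a}$.

\subsection{Proof of Theorem~\ref{thm:sharp}}

The replicator rule gives $\dot x_i=x_i(p_i-x'p)$. By (\ref{eq:growth}), in cases (i) and (ii) it suffices to arrange that $p=g$ along $x$.

\emph{Case (i).} Take $n=6$, $z=(y,0)$ and $g_{3+j}=(By)_j$ in Lemma~\ref{lem}. Use (\ref{eq:offset}) with $\F(u)=Au$ and $d:=g-Ax$. The nonzero entries of $g-Az$ are $e^{-\tau}\partial y_j/y_j$, while $x-z$ and its derivative decay exponentially in $t$. Hence $\|d\|\lesssim(1+t)^{-1}$ and $\|\dot d\|\lesssim(1+t)^{-2}$, as required.

\emph{Case (ii).} We add a strategy whose share serves as a clock. Take $n=7$ and
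\[
z=\big((1-1/\tau)y,\,0,0,0,\,1/\tau\big),\qquad g_{3+j}=(Az)_{3+j},
\]
and again let $d:=g-Ax$. Regard $x$ and $d$ as functions of $\tau\ge\tau_0:=\log t_0$. All derivatives of $x$ are bounded, while $d$ and all its derivatives are $O(e^{-\tau})$. For $u\in\R^7$ define
\[
H(\tau,u):=d(\tau)'(u-x(\tau))-\int_\tau^\infty d(s)'\partial x(s)\,ds.
\]
Then $\nabla_uH=d(\tau)$, and $\partial_\tau H=(\partial d)'(u-x(\tau))$ vanishes at $u=x(\tau)$.

Let $\iota(u):=u_4+u_5+u_6$ and $\tilde\tau(u):=(1-\iota(u))/u_7$. Along the curve, $\tilde\tau(x)=\tau$ and $\iota(x)\le\frac15$. Choose smooth cutoffs as follows: $\chi_1$ is $0$ below $\tau_0+1$ and $1$ above $\tau_0+2$, while $\chi_2$ is $1$ below $\frac14$ and $0$ above $\frac12$. Put
\[
h(u):=\chi_1(\tilde\tau(u))\,\chi_2(\iota(u))\,H(\tilde\tau(u),u)
\]
where $u_7>0$ and $\tilde\tau(u)>\tau_0$, and $h(u):=0$ elsewhere.

On bounded sets and for $u_7>0$, each derivative of $h$ is $O(u_7^{-N}e^{-1/(2u_7)})$ for some $N$. So $h$ is $C^\infty$ and $\nabla h=0$ where $u_7=0$. The game $\F(u):=Au+\nabla h(u)$ has a $C^\infty$ potential, and is therefore CCW. For $\tau>\tau_0+2$, the chain rule gives $\nabla h(x)=d$, that is, $\F(x)=g$. A time shift of $x$ is the required solution.

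\emph{Case (iii).} Take $n=9$ and $\F:=\nabla f$, where
\[
f(u):=\tfrac12u'Au-\sum_{j=1}^3u_{6+j}^{\,j+1}(1-u_j).
\]
Let $\alpha_j:=\partial y_j/y_j$, so that $\alpha_j$ and $\partial\alpha_j$ are $O(\epsilon)$. Define $z$ by zero invader entries and
\begin{gather*}
z_{6+j}:=\big(e^{-\tau}(1+\alpha_j)\big)^{1/(j+1)},\qquad z_j:=\rho y_j,\\
\rho:=1-z_7-z_8-z_9.
\end{gather*}
Put $\varsigma:=e^{-\tau}-\dot\rho/\rho=e^{-\tau}(1+o(1))$. For $j=1,2,3$, direct computation gives
\begin{align*}
\F_j(z)&=e^{-\tau}(1+\alpha_j)=\dot z_j/z_j+\varsigma,\\
\F_{3+j}(z)&=\rho(By)_j,\\
P_j&:=\F_{6+j}(z)=-(j+1)z_{6+j}^{\,j}(1-z_j),\\
Q_j&:=\frac{\dot z_{6+j}}{z_{6+j}}+\varsigma=e^{-\tau}\Big(\frac j{j+1}+O(\epsilon)+o(1)\Big).
\end{align*}
Note that $-P_j\asymp e^{-j\tau/(j+1)}$. Set $P_4=Q_4:=\frac78e^{-\tau}$. For small $\epsilon$ and large $t_0$, both $(P_l)$ and $(Q_l)$ are strictly increasing in $l$, and $P_4<\F_j(z)$ for $j\le3$. The gaps between the $Q_l$ are smaller than the corresponding gaps between the $P_l$.

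Let $\phi_\tau:\R\to\R$ be the continuous function that sends each $P_l$ to $Q_l$, is affine between these nodes, and has slope one outside $[P_1,P_4]$. Its slopes lie in $(0,1]$, and it is the identity on $[P_4,\infty)$. The nodes and their $\tau$-derivatives are $O(e^{-\tau/2})$. Hence, uniformly in $s$,
\[
|\phi_\tau(s)-s|\lesssim e^{-\tau/2},\qquad|\partial_\tau\phi_\tau(s)|\lesssim e^{-\tau/2},
\]
where the second bound holds away from the nodes.

Since $-\partial z_7\asymp e^{-\tau/2}$, the formula $\phi(z_7(\tau),s):=\phi_\tau(s)$ defines a Lipschitz function $\phi(c,s)$ for $0<c\le c_0$, where $c_0$ is the initial value of $z_7$. Extend it by $\phi(0,s):=s$, and by $\phi(c,s):=\phi(c_0,s)$ for $c>c_0$. The extension is Lipschitz and strictly increasing in $s$. With $c(u):=u_7/\max\{1-u_4-u_5-u_6,\frac12\}$, the rule
\[
\T_{ij}(u,p):=u_j\big[\phi(c(u),p_j)-\phi(c(u),p_i)\big]_+
\]
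is therefore imitative. Its dynamics is the replicator equation with $p_i$ replaced by $\phi(c(u),p_i)$.

The functions $g_i:=\phi_\tau(\F_i(z))-\varsigma$ satisfy the hypotheses of Lemma~\ref{lem}. Let $x$ be the resulting curve, and use (\ref{eq:offset}) with $d:=\F(z)-\F(x)$. Both $d$ and $\dot d$ decay exponentially in $t$, so the mechanism is CCW and has every memory exponent. Along $x$ we have $p=\F(z)$ and $c(x)=z_7$, so $\phi(c(x),p_i)=g_i+\varsigma$. By (\ref{eq:growth}), $x$ is a solution.

In all three cases $\F$ equals $Ax$ at the states $(y,0)$, and Lemma~\ref{lem} completes the proof. $\square$

\section{Conclusions}\label{sec:concl}

For positively correlated rules, and with every strategy initially in use, Nash stationarity can be weakened to an invasion property that pure imitation satisfies. Under a CCW mechanism, Nash equilibrium learning then holds for concave potentials and after almost every constant payoff offset. If the rule has finite order, the memory exponent exceeds one and the potential is subanalytic, the population converges to a single Nash equilibrium at an explicit rate.

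CCW alone is not enough for imitation. With memory exponent one, the replicator dynamics can avoid all Nash equilibria even when the stationary game is linear.

\end{document}
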